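# One Scaling Matrix for All Right-Hand Sides in Approximate Nonnegative Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A least squares matrix is factored once, and every further right-hand side is then cheap. With nonnegativity constraints (NNLS), the relevant submatrix changes with the right-hand side, and the known bounds for methods that reuse a factorization depend polynomially on a condition number. We show that this dependence can be confined to a one-time preprocessing. Every $m\times n$ matrix $A$ has a single scaling matrix with which the NNLS problem for any $b$ is solved to objective error $\delta\|b\|^2$ in $\tilde O(n/\delta)$ randomized coordinate steps. Apart from a constant number of products with $A$ and $A^T$, the expected cost is $\tilde O(n\cdot\operatorname{rank}(A)/\delta)$ operations.

For right-hand sides chosen independently of the random bits of the preprocessing, we obtain bounds that are subquadratic in $n$. The cost is $\tilde O(n^{7/4}/\delta)$ if $A$ has $O(n)$ nonzeros. For arbitrary $A$, it is $\tilde O(n^{3/2+\epsilon}/\delta)$ per problem in a large enough polynomial-size batch. All bounds count exact real arithmetic operations.

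## 1 Introduction

Many estimation tasks fit one linear model to a large number of observations. In spectral unmixing, for instance, the columns of $A\in\mathbb R^{m\times n}$ are the spectra of pure materials, and each pixel contributes its own vector $b$. Since abundances cannot be negative, each pixel leads to a Nonnegative Least Squares (NNLS) problem

$$\text{minimize}\quad f(x)=\tfrac12\|Ax-b\|^2\qquad\text{subject to}\quad x\ge0. \tag{1.1}$$

Without the constraint, one factorization reduces every such problem to a product with $A^T$ and $O(n^2)$ further operations, however ill-conditioned $A$ may be. With the constraint, the columns used by the solution depend on $b$, and it is not clear what should be factored.

Kim, Sra and Dhillon [12, §4.1] raise this question for their projected quasi-Newton method. They suggest carrying the Hessian approximation from one right-hand side to the next, and ask whether one can do better. That suggestion can be arbitrarily slow even when the Hessian has been learned exactly (Section 2.4.1). In this paper we exhibit a different matrix that serves all right-hand sides, at a rate independent of the conditioning of $A$.

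### 1.1 Previous approaches

Earlier methods fall into three groups, according to what they share between right-hand sides.

The first group consists of active-set methods descended from that of Lawson and Hanson [15]. Bro and de Jong [3] share $A^TA$. Van Benthem and Keenan [1] also share factorizations among problems with identical working sets. In general the working sets differ, and the number of pivots can be large; see Disser and Mosis [5] for recent lower bounds.

The second group uses a fixed matrix and cheap projections. Douglas–Rachford and Peaceman–Rachford splitting [16] reuse one factorization, and Giselsson and Boyd [8] optimize its diagonal scaling. Their iteration bound is proportional to the square root of the scaled condition number of $A^TA$. For entrywise nonnegative $A$, Diakonikolas et al. [4] remove the conditioning altogether, using $O(\operatorname{nnz}(A)(\log n+\delta^{-1/2}))$ operations. On that class their guarantee is stronger than ours, but it relies on the absence of cancellation between columns.

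The third group consists of interior point methods. These depend only logarithmically on conditioning, but they invert new matrices for every problem. Jiang, Kyng and Zöcklein [9] recently solved dense linear programs in $n^{\omega+o(1)}\log(1/\delta)$ expected time, where $\omega$ is the matrix multiplication exponent. Their method is the closest to ours in technique, and Section 2.4.2 describes what the two share.

### 1.2 Contributions

Our main result, Theorem 1, applies to every real matrix $A$. After preprocessing $A$ alone, we compute for any $b$ and any $\delta\in(0,1]$ a vector $x$ with

$$x\ge0,\qquad \nabla f(x)\ge0,\qquad f(x)-f^*\le x^T\nabla f(x)\le\delta\|b\|^2. \tag{1.2}$$

The output is always correct; only the running time is random. Besides $O(1)$ products with $A$ and $A^T$, the expected costs are as follows.

| Setting | Operations per right-hand side |
|---|---|
| Rank $r$ | $\tilde O(nr/\delta)$ |
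| Sparse, with $\zeta=n+\operatorname{nnz}(A)$ | $\tilde O(n^{3/2}\zeta^{1/4}/\delta)$ |
| Batch of at least $n^{\kappa(\epsilon)}$ problems | $\tilde O(n^{3/2+\epsilon}/\delta)$ |

The last two rows assume that the right-hand sides do not depend on the random bits of the preprocessing. For fixed $\delta$, the first bound is nearly linear in the size of a dense $A$. For $\zeta=O(n)$, the second is asymptotically smaller than a single product with a dense quasi-Newton matrix. To our knowledge, these are the first bounds for general NNLS that are both independent of conditioning and, at fixed accuracy, below the known cost of a matrix inversion. Theorem 2 gives analogous results over a fixed polytope.

Fixed accuracy is not an easy case. To decide whether $Cy=h$ has a solution $y\ge0$, take

$$A=\begin{bmatrix}\lambda C&-\lambda h\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix}.$$

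If it has one, then $f^*=0$. Otherwise $f^*\ge1/4$ as soon as $1/\lambda$ is at most the distance from $h$ to the cone generated by the columns of $C$. So without preprocessing, achieving (1.2) with $\delta=1/5$ is as hard as linear programming feasibility. Our result says that this work is needed only once per matrix.

### 1.3 Summary

Section 2.1 describes the method and Section 2.2 its implementation. Section 2.3 proves the main theorem, and Section 2.4 compares the method with its nearest relatives. Section 3 treats other constraints and lists open questions.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $f^*$ is the optimal value of (1.1). Scalar functions act on vectors entrywise. We assume $n\ge2$ and $A\ne0$. Unless stated otherwise, $\tilde O$ hides powers of $\log(n/\delta)$ and nothing that depends on the entries of $A$ or $b$. Arithmetic operations, comparisons, elementary functions, and uniform or Gaussian samples have unit cost.

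We write $\sigma(A)$ for the distance from the origin to the convex hull of the normalized columns of $A$, with $\sigma(A)=0$ if a column vanishes. It is positive exactly when $Ax=0$, $x\ge0$ forces $x=0$. This holds, for example, when $A$ has full column rank.

## 2 Algorithms and Theory

We work with the complementarity form of the optimality conditions. Let $H$ be an $n\times n$ matrix, not necessarily symmetric, with $y^THy\ge0$ for all $y$. A pair $(x,s)$ is *feasible for $c$* if

$$x\ge0,\qquad s=Hx-c\ge0.$$

For NNLS we have $H=A^TA$, $c=A^Tb$ and $s=\nabla f(x)$. If $x^*$ is optimal, convexity gives $f(x)-f^*\le s^T(x-x^*)\le x^Ts$. Thus (1.2) asks for a feasible pair with a small gap $x^Ts$.

### 2.1 Overview of our method

Call a feasible pair $(\bar x,\bar s)$ *$\mu$-balanced*, where $\mu>0$, if

$$\bar x_i\bar s_i\ge\mu\ \text{ for all } i,\qquad \bar x^T\bar s\le9n\mu.$$

This is a wide neighborhood of the central path in the sense of [13]. Given such a pair for $c$, call a vector $a$ *admissible* if

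$$(x-\bar x)^T(s-\bar s)\ge-n\mu \tag{2.1}$$

for every $t\in[0,2]$ and every pair $(x,s)$ feasible for $c+ta$. The vector $a=0$ is always admissible.

The key choice is to take a balanced pair for the right-hand side *zero*. Suppose that $H=A^TA$ and that $(\bar x,H\bar x)$ is 1-balanced for $c=0$. We then call $\bar x$ a *center* of $A$. It is a coarse solution of the matrix scaling equations $x_i(Hx)_i=1$ of Marshall and Olkin [18] and Khachiyan and Kalantari [11].

Problem (1.1) is homogeneous in $b$, so we may normalize $\|b\|^2=n$. For $a=A^Tb$, the left side of (2.1) is then

$$\|A(x-\bar x)\|^2-t\,b^TA(x-\bar x)\ \ge\ -t^2\|b\|^2/4\ \ge\ -n. \tag{2.2}$$

Hence *every normalized right-hand side is admissible at the same center*.

Our algorithm moves from a balanced pair for $c$ to one for $c+a$. Put $D=\operatorname{diag}(\sqrt{\bar x_i/\bar s_i})$ and replace

$$(x,\ s,\ H,\ c,\ a)\quad\text{by}\quad\big(D^{-1}x/\sqrt\mu,\ \ Ds/\sqrt\mu,\ \ DHD,\ \ Dc/\sqrt\mu,\ \ Da/\sqrt\mu\big).$$

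In these *scaled variables* we have $\mu=1$ and $\bar x=\bar s=v$, where $v_i\ge1$ and $\|v\|^2\le9n$. Expanding (2.1) gives

$$\|x+s\|_1\le v^T(x+s)\le10n+x^Ts. \tag{2.3}$$

We use the scaled variables up to and including Lemma 6. The *scaling matrix* and its reflection are

$$S=(I+H)^{-1},\qquad R=2S-I.$$

For NNLS, $S$ is $(I+DA^TAD)^{-1}$ in terms of the original data, and it does not depend on $b$. Since $R(y+Hy)=y-Hy$ and $y^THy\ge0$, we have $\|R\|\le1$.

Let $\nu>0$ be the target value for the products $x_is_i$. Define the parameters

$$\eta=\frac{\min(\nu,1)}{40},\qquad c'=c+(1+\eta)a,\qquad \Lambda=n+\frac{(10+\nu)n}{\eta},\qquad L=5+4\log\Lambda,\qquad u=\frac\eta L,$$

$$W=\frac{(10+\nu)n}{u},\qquad N=23n+W\log(1+W),\qquad B=8N\log N,\qquad K=\lceil36B\log(24B^2)\rceil.$$

Note that $\Lambda=O(n\max(\nu,1/\nu))$ and $K=O(\Lambda\log^4\Lambda)$. With $\varphi(t)=\sqrt{t^2+4\nu}$, let

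$$T(z)=\big(R\,\varphi(uz)+2Sc'\big)/u.$$

This is a smoothed Peaceman–Rachford map. It is nonexpansive because $\varphi$ is 1-Lipschitz.

We will only need a fixed point of $T$ up to a logarithmic error in each coordinate, and we spend this tolerance on damping. Let $\psi(t)=e^{|t|}-1-|t|$. For $\theta\in\mathbb R^n$ put

$$w=\psi'(\theta),\qquad z=w-\theta=\operatorname{sign}(\theta)\,\psi(\theta),\qquad G(\theta)=w-T(z).$$

The algorithm looks for an approximate zero of $G$.

> **Algorithm 1**
>
> **Input:** $v$, $S$, $c$, an admissible $a$, and $\nu>0$.
>
> **repeat**
> 1. Set $\theta\leftarrow0$.
> 2. Do $K$ times: draw an index $i$ with probability proportional to $p_i=e^{|\theta_i|}+G_i(\theta)^2$, and set $\theta_i\leftarrow\theta_i-G_i(\theta)/(2p_i)$.
>
> **until** $\|G(\theta)\|_\infty\le1$.
>
> Set $x\leftarrow S(\varphi(uz)+c')$ and $s\leftarrow\varphi(uz)-x$.
>
> **Output:** $\hat x=(x+\eta v)/(1+\eta)$ and $\hat s=(s+\eta v)/(1+\eta)$.

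One pass through Steps 1 and 2 is a *run*. A run *succeeds* if it ends with $\|G\|_\infty\le1$.

### 2.2 Implementation details

#### 2.2.1 Choosing the coordinate

A coordinate step changes one entry of $w$ and one entry of $y=\varphi(uz)/u$. So $G$ can be updated with one column of $R$, and a run costs $O(nK)$. We call this the *direct* implementation.

To go faster, we must sample an index without forming $G$. We use random sketches, as is common in fast interior point methods (see, e.g., [2]), together with rejection sampling.

**Lemma 1 (Cost).** *Suppose that a run succeeds with probability at least $3/4$. Up to powers of $\log(nK)$, a vector $\theta$ with $\|G(\theta)\|_\infty\le1$ and the corresponding output can be computed in the following expected numbers of operations.*

*(a) $rK$, if $H$ has rank $r\ge1$ and a rank factorization of $R-I$ is stored.*

*(b) $\sqrt\tau K+\tau$, if a product with $S$ costs at most $\tau$, where $\tau\ge n$. This uses a table of $n^2\log^{O(1)}n$ numbers, computed in advance from $S$ and from random bits independent of the input.*

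*Proof.* Arrange the indices as the leaves of a binary tree of depth $d=\lceil\log_2n\rceil$ with fewer than $2n$ nodes. Identify each node with its set $J$ of leaves. Let $\Pi$ be an $\ell\times n$ matrix of independent $\mathcal N(0,1/\ell)$ entries, and let $\Pi_J$ consist of its columns in $J$. Estimate $p(J)=\sum_{i\in J}p_i$ by

$$\tilde p(J)=\sum_{i\in J}e^{|\theta_i|}+\|\Pi_JG_J\|^2.$$

Call $\Pi$ *good* at $\theta$ if every estimate has relative error at most $1/(4d)$. For a fixed $\theta$, the chi-square tail bound shows that this fails with probability at most $4n\exp(-\ell/(128d^2))$.

*Sampling.* A *trial* descends from the root, choosing each child with probability proportional to $\tilde p$. It reaches a leaf $i$ with a probability $\pi_i$ that is computed along the way. It accepts that leaf with probability $\min\{1,\ p_i/(3\pi_i\tilde p(\text{root}))\}$.

Suppose that $\Pi$ is good. Each branching probability is then within a factor $(4d+1)/(4d-1)$ of the true one, and the $d$th power of this factor is less than 2. Hence $\pi_i\ge p_i/(2\|p\|_1)$, and the second term in the minimum is at most $8/9$. A trial therefore returns $i$ with probability exactly $p_i/(3\tilde p(\text{root}))$. So it accepts with probability at least $1/4$, and an accepted index has exactly the required distribution.

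We make $d$ runs in this way, allowing $O(\log(nK))$ trials per step and abandoning a run if none is accepted. Each completed run is tested exactly, by one product with $R$.

Fix a sequence of $dK$ indices. It determines all the iterates, independently of $\Pi$. With $\ell=O(d^2\log(nK))$, the matrix $\Pi$ is good at all these iterates with probability at least $1-1/n$. Given such a $\Pi$, we produce the sequence with at least $1-1/n$ times its probability under exact sampling. Now sum over the sequences that contain a successful run. This shows that we succeed with probability at least $(1-1/n)^2(1-4^{-d})\ge1-3/n$. If we fail, we use the direct implementation, which adds $O(K)$ to the expected cost.

*Evaluating the estimates.* We maintain a representation $G=G^0-U\xi$. Here $U$ is fixed, $\xi$ has at most $P$ nonzero entries, and a step changes one entry of $G^0$. At each node we store $\Pi_JU_{J,:}$, $\Pi_JG^0_J$ and $\sum_{i\in J}e^{|\theta_i|}$. Each of these is the sum of the corresponding quantities at the children, and a step changes the last two along one path only. An estimate, or an exact entry $G_i$, then costs $O(\ell P)$. Write $q=2Sc'/u$, so that $G=w-q-Ry$.

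In case (a), $R-I=-2SH=UV^T$ with $r$ columns in each factor. Take $G^0=w-q-y$ and $\xi=V^Ty$, so that $P=r$. We draw a fresh $\Pi$ and build the tree in $O(\ell nr)$ operations.

In case (b), take $U=R$, $G^0=w-q-Ry^0$ and $\xi=y-y^0$. We reset $y^0\leftarrow y$ initially and after every $P=\lceil\sqrt\tau\rceil$ steps, at cost $O(\tau+\ell n)$ each time. The matrices $\Pi_JR_{J,:}$ form the table, which takes $O(\ell n^2)$ operations to build. We prepare it with $\ell$ large enough for all $K\le n^2$. If $K>n^2$, a fresh table fits within the stated bound. ∎

#### 2.2.2 Applying the scaling matrix

The matrix $S$ is usually dense even when $A$ is sparse. Nevertheless, it can be applied quickly through the block Krylov factorization of Eberly et al. [6]. We use their Theorem 2.1 in the following form.

> Let $M$ be an invertible matrix of order $\beta k$ whose leading minors of orders $\beta,2\beta,\dots,k\beta$ are nonzero. Let $V$ be a stack of $k$ copies of $I_\beta$. Let $E=\operatorname{diag}(e_1I_\beta,\dots,e_kI_\beta)$ and $F=EME$. Then $\det[V,FV,\dots,F^{k-1}V]$ is a nonzero polynomial in $e_1,\dots,e_k$.

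The next lemma combines this result with the displacement rank technique of [10].

**Lemma 2 (Sparse solves).** *Let $M$ be symmetric positive definite of order at most $n$. Suppose that a product with $M$ costs $O(\zeta)$, where $n\le\zeta\le n^2$. After $O(n^3)$ operations of preprocessing, a product with $M^{-1}$ costs $O(n\sqrt\zeta\log n)$.*

*Proof.* Let $\beta=\lceil\sqrt\zeta\rceil$, and pad $M$ with an identity block to order $\beta k\le2n$. Draw the $e_j$ uniformly from $[1,2]$. Then $Q=[V,FV,\dots,F^{k-1}V]$ is invertible with probability one, and

$$M^{-1}=EQ\,C^{-1}Q^TE,\qquad C=Q^TFQ.$$

Products with $Q$ (by Horner's rule) and with $Q^T$ cost $O(k\zeta)=O(n\sqrt\zeta)$.

Let $Z$ be the block down-shift and $\Omega$ the block reversal, so that $\Omega Z=Z^T\Omega$. The matrices $QZ$ and $FQ$ differ only in their last block column, so $CZ-Z^TC$ has rank at most $2\beta$. For $Y=C^{-1}\Omega$, it follows that $ZY-YZ$ has rank at most $2\beta$. Therefore

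$$Y-ZYZ^T=Y(I-ZZ^T)-(ZY-YZ)Z^T$$

has rank at most $3\beta$. Store this matrix as $\sum_{j\le3\beta}g_jh_j^T$. Since $Z^k=0$, telescoping gives

$$Yy=\sum_{j\le3\beta}\ \sum_{t=0}^{k-1}\big((Z^th_j)^Ty\big)\,Z^tg_j.$$

For each $j$, the inner sum requires $\beta$ correlations and $\beta$ convolutions of length $k$. These cost $O(n\log n)$ in total by the fast Fourier transform. Hence $C^{-1}=Y\Omega$ is applied in $O(\beta n\log n)$ operations. ∎

### 2.3 Convergence

We first show that $T$ has a fixed point of small $\ell_1$ norm (Lemma 3), and transfer this bound to approximate zeros of $G$ (Lemma 4). Next we show that a run is likely to succeed (Lemma 5) and that success yields a balanced pair (Lemma 6). Lemma 7 constructs a center, and Theorem 1 combines these facts.

**Lemma 3 (Fixed point).** *The map $T$ has a fixed point $z^\circ$ with $\|z^\circ\|_1\le W$.*

*Proof.* Consider the set of $\lambda\in[0,1]$ for which some pair feasible for $c+\lambda(1+\eta)a$ has products $x_is_i=(1-\lambda)v_i^2+\lambda\nu$. It contains $0$. It is open in $[0,1]$ by the implicit function theorem, because the Jacobian $\operatorname{diag}(x)\,(H+\operatorname{diag}(s_i/x_i))$ is nonsingular. It is closed because (2.3) bounds the pairs. Hence it contains $1$.

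Let $(x,s)$ be the pair for $\lambda=1$. Then $\varphi(x-s)=x+s$ and $S(x+s+c')=x$. So $z^\circ=(x-s)/u$ is a fixed point, and (2.3) gives $\|z^\circ\|_1\le(10+\nu)n/u$. ∎

**Lemma 4 (Approximate zeros).** *The map $G$ has a zero $\theta^*$. Every $\theta$ with $\|G(\theta)\|_\infty\le1$ satisfies*

$$\sum_ie^{|\theta_i|}\le N,\qquad \|T(z)-z\|_\infty\le L.$$

*Proof.* We have $G-\theta=z-T(z)$. Since $T$ is nonexpansive and fixes $z^\circ$,

$$(G-\theta)^T(z-z^\circ)\ge0. \tag{2.4}$$

The map $\theta_i\mapsto z_i$ is an increasing homeomorphism of $\mathbb R$, so we may regard $G$ as a continuous function of $z$. Each term $\theta_i(z_i-z_i^\circ)$ is bounded below and tends to $+\infty$ with $|z_i|$. By (2.4), $G^T(z-z^\circ)>0$ on a large sphere about $z^\circ$. Brouwer's theorem now gives a zero of $G$.

Suppose that $\|G\|_\infty\le1$, and put $t_i=|\theta_i|$ and $y_i=|z_i^\circ|$. Then (2.4) implies

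$$\sum_i(t_i-1)\psi(t_i)\le\sum_i(t_i+1)y_i.$$

For the right side, Young's inequality gives $(t+1)y\le e^t+y\log y$. For the left side, we have $(t-1)\psi(t)\ge2e^t-23$. Indeed, this says that $(3-t)e^t+t^2-1\le23$; the expression is at most $e^2+15$ on $[0,4]$ and is negative for $t\ge4$. Combining the two bounds gives $\sum_ie^{t_i}\le23n+W\log(1+W)=N$.

It follows that $\|T(z)-z\|_\infty=\|\theta-G\|_\infty\le1+\log N$. Since $W\le\Lambda L$ and $L\ge5$, we have $N\le2\Lambda^2L^2$. Using $2\log L\le L/2+0.8$, we obtain $1+\log N\le2.5+2\log\Lambda+L/2=L$. ∎

**Lemma 5 (Descent).** *A run succeeds with probability at least $3/4$.*

*Proof.* Let $w^*$ and $z^*$ correspond to $\theta^*$. Define

$$\Phi=\sum_i\Phi_i,\qquad \Phi_i=\psi(\theta_i)-\psi(\theta_i^*)-w_i^*(\theta_i-\theta_i^*)\ \ge0.$$

At $\theta=0$, Lemma 4 gives $\Phi\le\sum_iw_i^*\theta_i^*\le N\log N=B/8$.

Write $\Delta w=w-w^*$, and similarly $\Delta\theta$ and $\Delta z$. Because $\psi''(t)=e^{|t|}\ge1$, we have $\Delta\theta_i^2\le\Delta\theta_i\Delta w_i$. By convexity, $\Phi_i\le\Delta\theta_i\Delta w_i$. Hence $\Delta z_i^2=(\Delta w_i-\Delta\theta_i)^2\le\Delta w_i^2-\Phi_i$. Since $\Delta w-G=T(z)-T(z^*)$, nonexpansiveness gives $\|\Delta w-G\|^2\le\|\Delta w\|^2-\Phi$, that is,

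$$2G^T\Delta w\ge\|G\|^2+\Phi. \tag{2.5}$$

Next we bound the sampling weights. If $|\theta_i|\le|\theta_i^*|+2$, then $e^{|\theta_i|}\le8e^{|\theta_i^*|}$. Otherwise we may assume by symmetry that $\theta_i>0$, and then

$$\Phi_i=\int_{\theta_i^*}^{\theta_i}(\theta_i-t)e^{|t|}\,dt\ \ge\ e^{\theta_i}\int_0^2te^{-t}\,dt\ \ge\ \tfrac12e^{\theta_i}.$$

Consequently,

$$\sum_ie^{|\theta_i|}\le8N+2\Phi. \tag{2.6}$$

A step in coordinate $i$ adds $h=-G_i/(2p_i)$ to $\theta_i$. Since $p_i\ge1+G_i^2$, we have $|h|\le1/4$. By Taylor's theorem, the step increases $\Phi$ by at most

$$h\,\Delta w_i+\tfrac12e^{|\theta_i|+1/4}h^2\ \le\ \frac1{p_i}\Big(-\tfrac12G_i\Delta w_i+\tfrac16G_i^2\Big).$$

We average over $i$ and apply (2.5) and (2.6). The new value $\Phi^+$ satisfies

$$\mathbb E[\Phi^+\mid\theta]-\Phi\ \le\ -\frac{\Phi+\|G\|^2}{12(8N+2\Phi+\|G\|^2)}\ \le\ -\frac{\Phi}{12(8N+2\Phi)}. \tag{2.7}$$

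Thus $\Phi$ is a nonnegative supermartingale. Let $\mathcal E_k$ be the event that $\Phi\le B$ up to and including step $k$. The maximal inequality gives $\Pr(\mathcal E_K)\ge7/8$. On $\mathcal E_k$ we have $8N+2\Phi\le3B$. Induction using (2.7) and $\mathcal E_{k+1}\subseteq\mathcal E_k$ shows that, at the end of the run,

$$\mathbb E[\Phi\,1_{\mathcal E_K}]\le\frac B8\,e^{-K/(36B)}\le\frac1{192B}.$$

It remains to bound $G$ by $\Phi$. On $\mathcal E_K$, (2.6) shows that $\psi''\le3B$ between $\theta_i^*$ and $\theta_i$. Hence

$$\Phi_i=\int_{\theta_i^*}^{\theta_i}(\psi'(t)-w_i^*)\,dt\ \ge\ \frac{\Delta w_i^2}{6B}.$$

By (2.5), $\|G\|^2\le4\|\Delta w\|^2\le24B\Phi$. Markov's inequality now bounds the probability that $\mathcal E_K$ holds and $\|G\|>1$ by $1/8$. ∎

**Lemma 6 (Output).** *For any $\theta$ with $\|G(\theta)\|_\infty\le1$, the output of Algorithm 1 is feasible for $c+a$ and satisfies $\hat x_i\hat s_i\ge\nu/2$ for all $i$, and $\hat x^T\hat s\le2n\nu$.*

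*Proof.* By construction $s=Hx-c'$. Also $v=Hv-c$. Therefore

$$H\hat x-\hat s=\frac{c'+\eta c}{1+\eta}=c+a.$$

Put $x'=(\varphi(uz)+uz)/2$ and $s'=(\varphi(uz)-uz)/2$. These vectors are positive, and $x_i's_i'=\nu$. Since $x+s=\varphi(uz)$ and $x-s=uT(z)$, we have $x=x'+e$ and $s=s'-e$, where $e=u(T(z)-z)/2$. Lemma 4 gives $|e_i|\le\eta\le\eta v_i$. Hence

$$(1+\eta)\hat x=x'+\alpha,\qquad(1+\eta)\hat s=s'+\beta,\qquad 0\le\alpha,\beta\le2\eta v.$$

This proves feasibility, and it shows that $\hat x_i\hat s_i\ge\nu/(1+\eta)^2\ge\nu/2$. Moreover,

$$(1+\eta)^2\,\hat x^T\hat s=n\nu+\alpha^T(s'+\beta)+\beta^Tx'\le n\nu+2\eta(1+\eta)\,v^T(\hat x+\hat s).$$

By (2.3), $\hat x^T\hat s\le n\nu+2\eta(10n+\hat x^T\hat s)\le\frac32n\nu+\frac1{20}\hat x^T\hat s$. The claim follows. ∎

In the original variables, the output is $(\nu\mu/2)$-balanced and has gap at most $2n\nu\mu$. Taking $\nu>2$ moves *away* from optimality. This is how we find a center.

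**Lemma 7 (Center).** *If $\sigma=\sigma(A)>0$, a center of $A$ can be computed in $O(mn^2+n^3\log(n/\sigma))$ expected operations.*

*Proof.* Normalize the columns, which only rescales the variables. Let $H=A^TA$ and $c=H\mathbf1-\mathbf1$, so that $\|c\|_\infty\le n$. The pair $(\mathbf1,\mathbf1)$ is 1-balanced for $c$.

Apply Algorithm 1 repeatedly with $a=0$ and $\nu=4$, recomputing $S$ each time. By Lemmas 5 and 6, each round costs $O(n^3)$ in expectation, doubles $\mu$, and maintains $x_is_i\ge\mu$ and $x^Ts\le4n\mu$.

Stop when $|c_ix_i|\le\mu/2$ for all $i$. At that point $x_i(Hx)_i\ge\mu/2$ and $x^THx\le9n\mu/2$, so $x\sqrt{2/\mu}$ is a center. To bound the number of rounds, observe that

$$\sigma^2\|x\|_1^2\le x^THx=x^Ts+c^Tx\le4n\mu+n\|x\|_1.$$

Thus $\|x\|_1\le2\sqrt{n\mu}/\sigma+n/\sigma^2$. Once $\mu\ge64n^3/\sigma^2$, we have $n\|x\|_1\le\mu/2$, and the stopping test holds. ∎

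**Theorem 1 (All right-hand sides).** *Let $A\in\mathbb R^{m\times n}$ have rank $r$, and let $\zeta=n+\operatorname{nnz}(A)$. There is a randomized preprocessing of $A$, storing $n^2\log^{O(1)}n$ additional numbers, after which a vector satisfying (1.2) can be computed for every $b$ and every $\delta\in(0,1]$. Apart from $O(1)$ products with $A$ and $A^T$, the expected number of operations per right-hand side can be made*

*(a) $\tilde O(nr/\delta)$;*

*(b) $\tilde O(n^{3/2}\zeta^{1/4}/\delta)$;*

*(c) $\tilde O(n^{3/2+\epsilon}/\delta)$ for any fixed $\epsilon>0$, if at least $n^\kappa$ right-hand sides are given together with a common $\delta$, where $\kappa$ depends only on $\epsilon$.*

*In (b) and (c), the inputs must be independent of the random bits of the preprocessing.*

*If $\sigma(A)>0$, the preprocessing takes $O(mn^2+n^3\log(n/\sigma(A)))$ expected operations. Otherwise it takes one linear program plus the same bound with $\sigma(A')$ in place of $\sigma(A)$, where $A'$ is defined in the proof.*

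*Proof.* Suppose first that $\sigma(A)>0$. The preprocessing computes a center, its matrix $S$, and the data required by Lemmas 1 and 2.

If $b=0$, return $x=0$. Otherwise normalize $\|b\|^2=n$. By (2.2), the vector $a=A^Tb$ is admissible for $c=0$. Run Algorithm 1 with $\nu=\delta/2$, so that $K=\tilde O(n/\delta)$. Lemma 6 gives a feasible pair with gap at most $\delta n=\delta\|b\|^2$. Undoing the normalization yields (1.2).

Lemma 5 supplies the hypothesis of Lemma 1, and part (a) follows from Lemma 1(a).

For part (b) we may assume $\zeta\le n^2$, since otherwise (a) is stronger. A product with $I+DA^TAD$ costs $O(\zeta)$. Lemma 2 then gives $\tau=O(n\sqrt\zeta\log n)$, and Lemma 1(b) gives the bound.

For part (c) we use a theorem of Lotti and Romani [17]: for every $\epsilon>0$ there is an integer $\kappa$ such that an $n\times n$ matrix and an $n\times n^\kappa$ matrix can be multiplied in $O(n^{\kappa+1+\epsilon})$ operations. Process the problems in groups of $n^\kappa$, in lockstep. They all use the same $S$ and the same $K$, and the implementation of Lemma 1(b) requests their products with $S$ at the same steps. Each such product therefore costs $\tau=O(n^{1+\epsilon})$ per problem.

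Now suppose that $\sigma(A)=0$. One linear program finds a vector $y\ge0$ with $Ay=0$ and maximal support $I_0$. Let $A_0$ be a basis chosen from the columns indexed by $I_0$, and let $A_+$ consist of the columns outside $I_0$. Let $\mathcal P$ be the orthogonal projection onto $\operatorname{range}(A_0)^\perp$, and put $A'=\mathcal PA_+$.

If $A'x_+=0$ with $x_+\ge0$, then $x_+$ extends to a null vector of $A$. Adding a large multiple of $y$ makes this vector nonnegative, so the maximality of $I_0$ forces $x_+=0$. Thus $\sigma(A')>0$. (If $A'$ has fewer than two columns, the reduced problem below is solved directly.)

Solve the problem with data $(A',\mathcal Pb)$ to obtain $x_+$. Give the columns of $A_0$ the coefficients $(A_0^TA_0)^{-1}A_0^T(b-A_+x_+)$, give the other columns in $I_0$ the coefficient zero, and add a multiple of $y$ to make $x\ge0$. Then $Ax-b=A'x_+-\mathcal Pb$. So $\nabla f(x)$ vanishes on $I_0$ and equals the gradient of the reduced problem elsewhere. This proves (1.2).

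The costs are unchanged. We have $\operatorname{rank}A'\le r$, and the extra work consists of $O(1)$ solves with $A_0^TA_0$. The scaling matrix of $A'$ is $D^{-1}(D^{-2}+A'^TA')^{-1}D^{-1}$. By the Schur complement formula, its middle factor is the lower right block of the inverse of

$$[A_0,A_+]^T[A_0,A_+]+\operatorname{diag}(0,D^{-2}).$$

This matrix and $A_0^TA_0$ are positive definite and can be applied in $O(\zeta)$ operations. For (b), we apply Lemma 2 to both. For (a), a solve with $A_0^TA_0$ costs $O(r^2)$. For (c), these solves are batched like the others. ∎

### 2.4 Relationship to Other Methods

#### 2.4.1 Projected quasi-Newton with a retained Hessian

The method of [12] fixes the variables with $x_i=0$ and $[\nabla f]_i>0$. It scales the remaining gradient by a principal submatrix of its approximation to $(A^TA)^{-1}$. Suppose that earlier right-hand sides have made this approximation exact, so that the BFGS update no longer changes it. Let the line search along the projection arc be exact as well, and take

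$$A=\begin{bmatrix}1&0&0\\0&1&1\\0&0&\epsilon\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\\-2\end{bmatrix},\qquad\lambda=1+\epsilon^{-2}.$$

At $x=(1+r_1,1+r_2,0)$ we have $f-f^*=(r_1^2+r_2^2)/2$ and $\nabla f=(r_1,r_2,r_2+2\epsilon)$. Start from $r_1=1/2$ and $r_2=r_1/\sqrt\lambda$. The third variable is fixed, and the principal submatrix is $\operatorname{diag}(1,\lambda)$.

Any point of the arc at which clipping occurs has $f-f^*\ge1/2$, so it is not selected. The optimal step length is therefore $2/(1+\lambda)$. This step multiplies $r_1$ by $\frac{\lambda-1}{\lambda+1}$ and $r_2$ by $-\frac{\lambda-1}{\lambda+1}$, and the same situation recurs.

Reaching objective error $\|b\|^2/100$ thus takes $\Omega(\epsilon^{-2})$ iterations on a problem with three variables. The cost per right-hand side in Theorem 1 does not depend on $\epsilon$. The loss of conditioning caused by restricting an inverse to a face is also analyzed by Kružík and Horák [14].

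#### 2.4.2 Long-step interior point methods

Jiang, Kyng and Zöcklein [9] recenter a linear program by solving a fixed-point equation of the same form as $z=T(z)$, built from the same Chen–Harker–Kanzow–Smale smoothing $\varphi$. They exploit the classical $\ell_1$ stability of the central path, of which (2.3) is a variant. They solve the equation by randomized coordinate mirror descent in $\tilde O(n^2)$ time, and their analysis rests on an inequality of the type (2.5). This combination is theirs, and Lemma 7 follows the same long-step pattern.

Our work differs in two ways. First, their inverse belongs to one iterate of one problem, whereas (2.2) makes a single inverse serve every $b$.

Second, they solve the undamped equation to high precision, in $\tilde O(n^2)$ coordinate steps. We add the logarithmic damping term $\theta$, use an entropy-like mirror map (compare [7]), and remove the resulting infeasibility by mixing with $v$. This needs only $\tilde O(n/\delta)$ steps. The low-rank, sparse and batch bounds all depend on that smaller count.

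## 3 Discussion and Future Work

At a given additive accuracy, NNLS divides its work as unconstrained least squares does: an expensive computation on $A$, followed by a cheap one for each $b$. The matrix to retain is $(I+DA^TAD)^{-1}$, with $D$ determined by a center of $A$.

### 3.1 Extensions

Lemma 1 and Lemmas 3–6 do not require $H$ to be symmetric. They therefore apply to linear constraints, including the bounds on the variables considered in [12]. In this subsection, $\tilde O$ hides powers of $\log((n+k)/\delta)$.

**Theorem 2 (Fixed polytopes).** *Let $X=\{x\in\mathbb R^n:x\ge0,\ Cx\ge h\}$, with $C\in\mathbb R^{k\times n}$, be bounded and contain a point that satisfies all the inequalities strictly.*

*(a) There are $O((n+k)^2)$ numbers, depending only on $C$ and $h$, with the following property. Given these numbers, any $g\in\mathbb R^n$ and any $\delta\in(0,1]$, one can find in $\tilde O(nk/\delta)$ expected operations a point $x\in X$ with*

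$$g^Tx-\min_{y\in X}g^Ty\le\delta\Big(\max_{y\in X}g^Ty-\min_{y\in X}g^Ty\Big).$$

*(b) Fix also $A$, $b_0$ and $\rho>0$. There are $O((n+k)^2)$ numbers with which, for every $b$ with $\|b-b_0\|\le\rho$ and every $\delta\in(0,1]$, one can minimize $\frac12\|Ax-b\|^2$ over $X$ to error $\delta\rho^2$. This takes one product with $A^T$ and $\tilde O(n(n+k)/\delta)$ expected operations.*

*Proof.* Let $n'=n+k$. We apply Algorithm 1 in dimension $n'$ to the variables $(x,y)$, where $y$ holds the multipliers, with

$$H=\begin{bmatrix}A^TA&-C^T\\C&0\end{bmatrix},\qquad c=\begin{bmatrix}A^Tb_0\\h\end{bmatrix}.$$

For any $\mu>0$, let $\bar x$ minimize $\frac12\|Ax-b_0\|^2$ plus $\mu$ times the logarithmic barrier of $X$. Put $\bar y_i=\mu/(C\bar x-h)_i$. This gives a feasible pair with all products equal to $\mu$. We store it, together with $S$ and a rank factorization of $R-I$. In both parts below, every feasible pair has $x\in X$, and its gap bounds the objective error by weak duality.

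For (b), take $\mu=\rho^2/n'$ and $a=(A^T(b-b_0),0)$. The calculation in (2.2) shows that $a$ is admissible. Use $\nu=\delta/2$ and Lemma 1(a), noting that $\operatorname{rank}H\le2n$.

For (a), take $A=0$ and $\mu=1$, so that $\operatorname{rank}H\le2\min(n,k)$. Assume $g\ne0$, and let $\Gamma=g^T\bar x-\min_Xg^Tx$. Suppose that a bound $\Gamma'\ge\Gamma$ is known, and put $a=(-n'g/(2\Gamma'),0)$. The left side of (2.1) is then $t\,n'g^T(x-\bar x)/(2\Gamma')\ge-n'$, so $a$ is admissible. For $\gamma\in(0,1]$, a call with $\nu=\gamma/4$ therefore gives error at most $\gamma\Gamma'$ in $\tilde O(nk/\gamma)$ expected operations.

To find a suitable $\Gamma'$, let $\xi(x)\in\mathbb R^{n'}$ list the relative changes of the slacks $(x,Cx-h)$ from their values at $\bar x$. The optimality of $\bar x$ gives $\sum_i\xi_i=0$. Since $X=\{x:\xi(x)\ge-\mathbf1\}$,

$$\{x:\|\xi(x)\|\le1\}\ \subseteq\ X\ \subseteq\ \{x:\|\xi(x)\|\le2n'\}.$$

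Let $\Gamma_0$ be the maximum of $g^T(\bar x-x)$ over the inner ellipsoid. Then $\Gamma_0\le\Gamma\le2n'\Gamma_0$. We can compute $\Gamma_0$ in $O(nk)$ operations from the stored inverse Hessian of the barrier, kept as a diagonal plus a low-rank matrix if $k<n$.

Start with $\Gamma'=2n'\Gamma_0$ and make a call with $\gamma=1/4$. If its output satisfies $g^T(\bar x-x)<\Gamma'/4$, then $\Gamma\le\Gamma'/2$, so we halve $\Gamma'$ and repeat. Otherwise $\Gamma'\le4\Gamma$. This happens within $O(\log n')$ calls. A final call with $\gamma=\delta/4$ has error at most $\delta\Gamma$, which proves (a). ∎

### 3.2 Future Work

Our error is measured against $\|b\|^2$ and not against $f^*$, and the cost grows like $1/\delta$. For very small $\delta$, it is cheaper to invert new matrices. The main open question is whether preprocessing allows $n^{2+o(1)}\log(1/\delta)$ operations per right-hand side for dense matrices.

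We have not analyzed rounding errors or carried out experiments. The sparse and batch bounds use long Krylov sequences and fast rectangular multiplication, and should be read as complexity results. The direct implementation, which reads one column of $S$ per step, is the natural one to test first.

## References

[1] M. H. van Benthem and M. R. Keenan. Fast algorithm for the solution of large-scale non-negativity-constrained least squares problems. *Journal of Chemometrics*, 18:441–450, 2004.

[2] J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. arXiv:2002.02304, 2020.

[3] R. Bro and S. de Jong. A fast non-negativity-constrained least squares algorithm. *Journal of Chemometrics*, 11:393–401, 1997.

[4] J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. arXiv:2203.03808, 2022.

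[5] Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

[6] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. In *Proc. ISSAC*, 2007.

[7] U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. In *Proc. ALT*, 2020.

[8] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62:532–544, 2017.

[9] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[10] T. Kailath, S.-Y. Kung, and M. Morf. Displacement ranks of matrices and linear equations. *Journal of Mathematical Analysis and Applications*, 68:395–407, 1979.

[11] L. Khachiyan and B. Kalantari. Diagonal matrix scaling and linear programming. *SIAM Journal on Optimization*, 2:668–672, 1992.

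[12] D. Kim, S. Sra, and I. S. Dhillon. A new projected quasi-Newton approach for the nonnegative least squares problem. Technical Report TR-06-54, The University of Texas at Austin, 2006.

[13] M. Kojima, S. Mizuno, and A. Yoshise. A primal-dual interior point algorithm for linear programming. In *Progress in Mathematical Programming*, Springer, 1989.

[14] J. Kružík and D. Horák. Accelerating MPGP-type methods through preconditioning. arXiv:2507.00617, 2025.

[15] C. L. Lawson and R. J. Hanson. *Solving Least Squares Problems*. Prentice–Hall, 1974.

[16] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16:964–979, 1979.

[17] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.

[18] A. W. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numerische Mathematik*, 12:83–90, 1968.
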